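\documentclass[a4paper,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate,indentfirst,a4wide}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{On the expected number of internal equilibria in two-strategy games
with equicorrelated Gaussian payoffs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of internal equilibria of a random evolutionary game measures how
many ways its strategies can coexist. Duong, Tran and Han studied its mean for
$d$-player two-strategy games whose payoff differences are jointly normal,
with mean zero, variance one and a common correlation $r\in[0,1]$. They proved
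an integral formula and monotonicity in $r$, and derived the large-$d$
behaviour by formal computations. We give a short and rigorous proof of all
three parts, with one constant corrected. Writing the gain function and its
derivative in terms of two uncorrelated variables makes the density of
equilibria an elementary function of one variance ratio. Monotonicity is then
immediate, and the asymptotics for fixed $r$ follow from Parseval's identity
and dominated convergence. For $0<r<1$ the order of growth is $d^{1/4}$, as
predicted, and the leading constant is twice the one originally stated.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Evolutionary game theory \cite{MSP73} describes populations in which the
success of a strategy depends on how common the competing strategies are. An
internal equilibrium is a state where all strategies are present and equally
fit. When the payoffs are unknown it is natural to draw them at random and to
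ask how many such states there are on average.

Multi-player random games were analysed for small groups in \cite{GT10,HTG12},
and for arbitrary groups with independent Gaussian payoffs in
\cite{DH16a,DH16b}. Duong, Tran and Han \cite{DTH19} introduced a common
correlation $r$ between the payoff differences of a $d$-player two-strategy
game. Their main theorem gives a formula for the expected number $E(r,d)$ of
internal equilibria, shows that it decreases in $r$, and describes its growth
in $d$. Their proof of monotonicity differentiates the density in $r$ and
determines the sign of the result through four lemmas on Legendre polynomials,
which rely on a Tur\'an-type inequality and other results of \cite{DH16b}.
Their asymptotic analysis is, as they state, formal: an approximation of the
Legendre polynomials is differentiated twice and then integrated, without
error bounds.

For independent payoffs ($r=0$), the asymptotic formula was later proved by
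Can, Duong and Pham \cite{CDP22}. The same authors had obtained a uniform
asymptotic formula for the underlying variance, away from the boundary, by
using Stirling's formula and splitting a binomial sum into three ranges
\cite[Lemma 2.1]{CDP19}. We know of no earlier rigorous proof of the
asymptotics for $0<r<1$, and of no other proof of monotonicity. The purpose of
this paper is to prove the whole theorem by one elementary argument.

\subsection{Summary of main results}
Throughout, $d\geq2$ and $0\leq r\leq1$. The payoff differences
$\beta_0,\dots,\beta_{d-1}$, defined in Section~\ref{sec:rep}, are jointly
normal with mean $0$, variance $1$ and $\cov(\beta_i,\beta_j)=r$ for $i\neq j$.

\begin{theorem}[The expected number of internal equilibria]\label{thm:main}\
\begin{enumerate}[1)]
\item (Formula) With $f$ given explicitly by \eqref{eq:f},
\[
E(r,d)=2\int_0^1 f(t;r,d)\,dt.
\]
\item (Monotonicity) For every $d$, the function $r\mapsto E(r,d)$ is strictly
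decreasing on $[0,1]$.
\item (Asymptotic behaviour) For fixed $r$, as $d\to\infty$,
\begin{equation}\label{eq:asymp}
E(r,d)\begin{cases}
\displaystyle\sim\frac{\sqrt{2d-1}}{2}&\text{if } r=0,\\[3mm]
\displaystyle\sim\frac{\Gamma(1/4)^2}{2\pi^{7/4}}
 \Big(\frac{1-r}{r}\Big)^{1/2}d^{1/4}&\text{if } 0<r<1,\\[3mm]
=0&\text{if } r=1.
\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

This is \cite[Theorem 1.1]{DTH19} with one necessary correction. For $0<r<1$
the constant printed there is half of that in \eqref{eq:asymp}, so that line
is false as printed. The factor $2$ of part 1) was dropped in the last step of
the formal computation; see Remark~\ref{rem:factor}.

\subsection{Methodology of the present work}
As in \cite{DTH19}, we start from the general Kac--Rice formula. It is the
only result we use beyond textbook analysis.

The main idea is to stay in the Bernstein basis and single out one co-player.
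This expresses the gain function and its derivative through two uncorrelated
variables $U$ and $V$. The density of equilibria at frequency $x$ becomes
\[
\frac{2(d-1)}{\pi}\,\frac{q}{1+(2x-1)^2q^2},
\qquad q=\sqrt{\frac{\var V}{\var U}}\in[0,1].
\]
This expression increases with $q$, and $q$ visibly decreases with $r$. For
the asymptotics we take the limit of $q$, suitably rescaled, as
$(d-2)x(1-x)\to\infty$. Together with $q\leq1$, this one limit provides both
the pointwise asymptotics of the density and an integrable majorant. Thus the
boundary needs no separate estimate, and the cases $r=0$ and $0<r<1$ are
treated together. Neither Legendre polynomials nor Stirling's formula appear.

The individual tools are classical. The identities \eqref{eq:pascal} are those
behind de Casteljau's algorithm \cite{Far02}. Integral representations like
\eqref{eq:parseval} are well known for sums of squared Bernstein polynomials,
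see \cite{GI14,Ras15}, and we evaluate them by Laplace's method. The last
relation in \eqref{eq:sums} is equivalent to the polynomial identity of
\cite[Lemma 6.4]{DTH19}, which is verified there with Legendre polynomials.
Here it is a telescoping sum, and reading it as an orthogonality relation is
what shortens the proof.

\subsection{Organisation of the paper}
Section~\ref{sec:rep} fixes the model. Parts 1) and 2) of
Theorem~\ref{thm:main} are proved in Section~\ref{sec:exp}, and part 3) in
Section~\ref{sec:asymp}. Section~\ref{sec:concl} comments on other
correlations.

\section{Replicator dynamics}\label{sec:rep}
An infinite population uses two strategies, A and B, with frequencies $x$ and
$1-x$. Each individual plays with $n:=d-1$ randomly chosen co-players. Let
$\beta_k$ be the payoff of A minus the payoff of B when $k$ of the co-players
use A. The replicator equation \cite{TJ78,GT10} is $\dot x=x(1-x)g(x)$, where
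\[
g(x)=\sum_{k=0}^n\beta_kw_k(x),\qquad w_k(x)=\binom nk x^k(1-x)^{n-k},
\]
is the gain function. The internal equilibria are the zeros of $g$ in $(0,1)$,
and $E(r,d)$ is their expected number. Under $t=x/(1-x)$ they correspond to
the positive zeros of
\[
P(t)=\sum_{k=0}^n\beta_k\binom nk t^k .
\]
Our assumption on the $\beta_k$ gives, for real numbers $y_k$ and $z_k$,
\begin{equation}\label{eq:cov}
\cov\Big(\sum y_k\beta_k,\sum z_k\beta_k\Big)
=(1-r)\sum y_kz_k+r\Big(\sum y_k\Big)\Big(\sum z_k\Big).
\end{equation}
Here and below, sums without limits run over $0\leq k\leq n$.

\section{The expected number of internal equilibria $E(r,d)$}\label{sec:exp}
We use the Kac--Rice formula in the following form \cite[Theorem 3.1]{EK95}.
If a real polynomial $F$ has centred, jointly normal coefficients and
$\var F(t)>0$ on an open interval $I$, then the expected number of its zeros
in $I$ is
\begin{equation}\label{eq:KR}
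\int_I\frac{\sqrt{\var F(t)\,\var F'(t)-\cov(F(t),F'(t))^2}}
{\pi\,\var F(t)}\,dt .
\end{equation}

\subsection{Computations of $E(r,d)$}
The density defined in \cite[Equation (8)]{DTH19} is, for $t>0$,
\begin{equation}\label{eq:f}
f(t;r,d)=\frac{\sqrt{AM-B^2}}{\pi M},
\end{equation}
where
\begin{align*}
M&=(1-r)\sum\binom nk^2t^{2k}+r(1+t)^{2n},\\
A&=(1-r)\sum k^2\binom nk^2t^{2k-2}+rn^2(1+t)^{2n-2},\\
B&=(1-r)\sum k\binom nk^2t^{2k-1}+rn(1+t)^{2n-1}.
\end{align*}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1)]
By \eqref{eq:cov} and the binomial theorem, $M=\var P(t)>0$, $A=\var P'(t)$
and $B=\cov(P(t),P'(t))$. So by \eqref{eq:KR}, $\int_0^1f\,dt$ is the expected
number of zeros of $P$ in $(0,1)$. Reversing the order of the $\beta_k$
preserves their joint law and turns $P(t)$ into $t^nP(1/t)$. Hence the
expected number of zeros in $(1,\infty)$ is the same. Finally, $P(1)\neq0$
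almost surely.
\end{proof}

For the other two parts we apply \eqref{eq:KR} to $g$. Fix $x\in(0,1)$ and let
\[
p_k=\binom{n-1}{k}x^k(1-x)^{n-1-k}\quad(0\leq k\leq n-1),\qquad p_{-1}=p_n=0.
\]
Pascal's rule and differentiation give
\begin{equation}\label{eq:pascal}
w_k=xp_{k-1}+(1-x)p_k,\qquad w_k'=n(p_{k-1}-p_k).
\end{equation}
Define
\[
u_k=\frac{p_{k-1}+p_k}{2},\qquad v_k=\frac{p_{k-1}-p_k}{2},\qquad
C=\sum u_k^2,\qquad S=\sum v_k^2 .
\]
These quantities do not depend on $r$. Since $|v_k|\leq u_k$ and $v_0\neq0$,
we have $0<S\leq C$.

\begin{lemma}\label{lem:density}
We have $E(r,d)=\int_0^1\rho(x)\,dx$, where
\begin{equation}\label{eq:rho}
\rho(x)=\frac{2n}{\pi}\,\frac{q}{1+(2x-1)^2q^2},\qquad
q=\sqrt{\frac{(1-r)S}{r+(1-r)C}}\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Let $U=\sum u_k\beta_k$ and $V=\sum v_k\beta_k$. By \eqref{eq:pascal},
\[
g(x)=U+(2x-1)V,\qquad g'(x)=2nV.
\]
Moreover,
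\begin{equation}\label{eq:sums}
\sum u_k=1,\qquad \sum v_k=0,\qquad
\sum u_kv_k=\frac14\sum(p_{k-1}^2-p_k^2)=0 .
\end{equation}
Thus \eqref{eq:cov} gives $\var U=r+(1-r)C>0$, $\var V=(1-r)S$ and
$\cov(U,V)=0$. Consequently
\[
\var g=\var U+(2x-1)^2\var V,\qquad
\var g\,\var g'-\cov(g,g')^2=4n^2\var U\,\var V .
\]
Insert these in \eqref{eq:KR} and divide numerator and denominator by
$\var U$. The bound $q\leq1$ follows from $S\leq C$.
\end{proof}

\subsection{Monotonicity of $r\mapsto E(r,d)$}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2)]
Fix $x\in(0,1)$. We have $q^2=S/\big(C+\frac{r}{1-r}\big)$ for $r<1$, and
$q=0$ for $r=1$. So $q$ is strictly decreasing in $r$. With $a=(2x-1)^2<1$,
\[
\frac{d}{dq}\,\frac{q}{1+aq^2}=\frac{1-aq^2}{(1+aq^2)^2}>0
\qquad\text{for }0\leq q\leq1 .
\]
Hence $\rho(x)$ is strictly decreasing in $r$ for every $x$, and so is its
integral $E(r,d)$.
\end{proof}

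\section{Asymptotic behaviour of $E(r,d)$}\label{sec:asymp}
For $d\geq3$ and $x\in(0,1)$ put
\[
m=d-2,\qquad h=4x(1-x)\in(0,1],\qquad s=\sqrt{mh}.
\]
In the next lemma $x$ is allowed to vary with $d$.

\begin{lemma}\label{lem:limit}
Along any sequence of pairs $(d,x)$ with $s\to\infty$,
\[
sC\to\frac1{\sqrt\pi}\qquad\text{and}\qquad s^3S\to\frac1{2\sqrt\pi}.
\]
\end{lemma}

\begin{proof}
By the binomial theorem,
\[
\sum u_kz^k=\frac{z+1}{2}(1-x+xz)^m,\qquad
\sum v_kz^k=\frac{z-1}{2}(1-x+xz)^m .
\]
For $z=e^{2i\phi}$ we have $|1-x+xz|^2=1-h\sin^2\phi$, so Parseval's identity
gives
\begin{equation}\label{eq:parseval}
C=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^2\phi\,(1-h\sin^2\phi)^m\,d\phi,\qquad
S=\frac1\pi\int_{-\pi/2}^{\pi/2}\sin^2\phi\,(1-h\sin^2\phi)^m\,d\phi .
\end{equation}
Substitute $\phi=y/s$ and write $\tau=s\sin(y/s)$. Then
\[
sC=\frac1\pi\int_{-\pi s/2}^{\pi s/2}\cos^2(y/s)
   \Big(1-\frac{\tau^2}{m}\Big)^m dy,\qquad
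s^3S=\frac1\pi\int_{-\pi s/2}^{\pi s/2}\tau^2
   \Big(1-\frac{\tau^2}{m}\Big)^m dy .
\]
On the range of integration, $2|y|/\pi\leq|\tau|\leq|y|$ and
$\tau^2\leq s^2\leq m$. So both integrands lie between $0$ and
$(1+y^2)e^{-4y^2/\pi^2}$. As $s\to\infty$ we have $m\to\infty$, and
$\tau\to y$ for each fixed $y$. By dominated convergence the two integrals
tend to $\int_{\mathbb R}e^{-y^2}dy=\sqrt\pi$ and
$\int_{\mathbb R}y^2e^{-y^2}dy=\sqrt\pi/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3)]
If $r=1$ then $q=0$, so $E(1,d)=0$ for all $d\geq2$. Now fix $r<1$. By
\eqref{eq:rho} and Lemma~\ref{lem:limit}, which also gives $C\to0$, we have
$s^{2\gamma}q\to c$ along any sequence with $s\to\infty$, where
\[
\gamma=\frac12,\quad c=\frac1{\sqrt2}\quad\text{if }r=0;\qquad\quad
\gamma=\frac34,\quad c=\Big(\frac{1-r}{2\sqrt\pi\,r}\Big)^{1/2}
\quad\text{if }0<r<1 .
\]
Since the sequence is arbitrary, there is $s_0$, depending only on $r$, such
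that $s^{2\gamma}q\leq c+1$ whenever $s\geq s_0$. For $s<s_0$ we have
$s^{2\gamma}q\leq s_0^{2\gamma}$, because $q\leq1$. Thus $s^{2\gamma}q$ is
bounded uniformly in $d$ and $x$. It follows that
\[
\frac{m^\gamma}{n}\,\rho(x)
=\frac{2}{\pi}\,h^{-\gamma}\,\frac{s^{2\gamma}q}{1+(2x-1)^2q^2}
\]
is at most a constant times $h^{-\gamma}$, which is integrable on $(0,1)$
since $\gamma<1$. For fixed $x$ and $d\to\infty$ we have $s\to\infty$, so the
last fraction tends to $c$. Dominated convergence and Euler's beta integral
give
\[
\lim_{d\to\infty}\frac{m^\gamma}{n}\,E(r,d)
=\frac{2c}{\pi}\int_0^1\frac{dx}{(4x(1-x))^{\gamma}}
=\frac{2c}{4^\gamma\pi}\,\frac{\Gamma(1-\gamma)^2}{\Gamma(2-2\gamma)}
=\begin{cases}
\dfrac1{\sqrt2}&\text{if }r=0,\\[3mm]
\dfrac{\Gamma(1/4)^2}{2\pi^{7/4}}\Big(\dfrac{1-r}{r}\Big)^{1/2}
&\text{if }0<r<1.
\end{cases}
\]
Since $n/m^\gamma\sim d^{1-\gamma}$ and $\sqrt{d/2}\sim\sqrt{2d-1}/2$, this is
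\eqref{eq:asymp}.
\end{proof}

\begin{remark}\label{rem:factor}
For $0<r<1$, the pointwise asymptotics of $\rho(x)\,dx$ found above read, in
the variable $t=x/(1-x)$,
\[
\frac{d^{1/4}(1-r)^{1/2}}{2\pi^{5/4}r^{1/2}}\,
\frac{dt}{t^{3/4}(1+t)^{1/2}} .
\]
This agrees with the integrand in \cite[Equation (25)]{DTH19}. There it is
integrated over $(0,1)$ without the factor $2$ that is still present in
Equation (24) of that paper. The factor $8\,\Gamma(5/4)^2/\sqrt\pi$ in
\cite[Theorem 1.1]{DTH19} should therefore be
\[
\int_0^\infty\frac{dt}{t^{3/4}(1+t)^{1/2}}
=\frac{\Gamma(1/4)^2}{\sqrt\pi}=\frac{16\,\Gamma(5/4)^2}{\sqrt\pi},
\]
which gives \eqref{eq:asymp}.
\end{remark}

\section{Conclusion}\label{sec:concl}
The proof also explains the effect of the correlation. A component shared by
all the payoff differences contributes to the level $U$ of the gain function,
but not to its slope $2nV$. At a fixed frequency $x$ and for $r<1$, the
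variance of $V$ has order $d^{-3/2}$. The variance of $U$ has order $d^{-1/2}$
when $r=0$, but tends to $r$ when $r>0$. This accounts for the drop from
$d^{1/2}$ to $d^{1/4}$ equilibria.

\textit{Other types of correlations.} Exponentially decaying correlations are
proposed for further study in \cite[Section 5]{DTH19}, and the same argument
handles them. In place of a common correlation, suppose that
\[
\cov(\beta_j,\beta_k)=\frac1\pi\int_{-\pi/2}^{\pi/2}
e^{2i(j-k)\phi}\,\psi(\phi)\,d\phi
\]
for a fixed even, positive, continuous function $\psi$ on $[-\pi/2,\pi/2]$.
(See \cite{Mat09} for such spectral densities in the setting of Kac
polynomials.) The variables $U-V=\sum_{k<n}p_k\beta_k$ and
$U+V=\sum_{k<n}p_k\beta_{k+1}$ have equal variances, so $\cov(U,V)=0$ and the
formula for $\rho$ holds with $q^2=\var V/\var U$. These two variances are the
integrals for $S$ and $C$ in \eqref{eq:parseval} with the extra factor
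$\psi(\phi)$. Hence $q^2\leq\max\psi/\min\psi$, and both limits in
Lemma~\ref{lem:limit} are multiplied by $\psi(0)$, which cancels in $q$. The
proof for $r=0$ then shows that the expected number of internal equilibria is
asymptotic to $\sqrt{d/2}$. The choice
$\psi(\phi)=(1-\theta^2)/|1-\theta e^{2i\phi}|^2$ gives the correlations
$\theta^{|j-k|}$, for any fixed $0<\theta<1$.

\end{document}
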